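# Variational Sufficiency and Hidden Convexity in Spaces of Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under strong variational sufficiency, an augmented objective function imitates a strongly convex function, but only near one point and one subgradient. It is shown here that the imitation comes from actual convexity in another geometry. The setting is generalized nonlinear programming with $\mathcal C^2$ data and any closed proper convex modeling function. Let the lengths of curves be weighted by an explicit function of the augmented objective. Then every compact level-set basin that contains no second stationary point becomes a Hadamard space, bi-Lipschitz equivalent to the original basin, and an increasing function of the augmented objective is strongly convex along all its geodesics. Conversely, strong convexity under any regular weight forces strong variational sufficiency, and the supremum of the global moduli equals the local modulus of variational convexity. No constraint qualification is needed for this. Under the basic constraint qualification, the theory also applies to the original objective on the feasible set, with tilt stability as the local condition. The ordinary proximal mapping with a small step is then a contraction on the whole basin, with the factor known from the convex case. Weights that vanish at the optimal value give further exact characterizations, without the assertion about curvature: one for the Polyak–Łojasiewicz inequality at a unique stationary point, and one for the mere absence of other stationary points.

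**Keywords:** *variational sufficiency, variational convexity, hidden convexity, generalized nonlinear programming, geodesic convexity, Hadamard spaces, tilt stability, proximal point algorithm, Polyak–Łojasiewicz inequality*

## 1 Introduction

A stationary point of a $\mathcal C^2$ function with positive-definite Hessian has a neighborhood on which the function is strongly convex. With constraints or nonsmooth terms, the usual second-order sufficient conditions no longer have that consequence. Rockafellar [20] showed that convexity still survives in a hidden form. It is exposed by augmenting the problem and looking only at points near the solution and at multipliers near a given one. Is this merely a local resemblance, or is there a convex problem behind it, and how far does that problem reach? We show that there is one, if convexity is understood along the geodesics of a suitable metric. It covers every compact basin that contains no other stationary point.

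The problem to be studied is to

$$
\begin{array}{l}\text{minimize } f(x)=f_0(x)+g(F(x)),\ \text{ where } f_0:\mathbb R^n\to\mathbb R \text{ and } F:\mathbb R^n\to\mathbb R^m\\ \text{are } \mathcal C^2 \text{ and } g \text{ is closed proper convex on } \mathbb R^m.\end{array}\tag{1.1}
$$

Since $g$ can take the value $\infty$, this covers nonlinear, second-order cone and semidefinite programming, as well as nonsmooth objectives. Its perturbed and augmented objectives are

$$
\varphi(x,u)=f_0(x)+g(F(x)+u),\qquad \varphi_r(x,u)=\varphi(x,u)+\tfrac r2|u|^2 .\tag{1.2}
$$

Subgradients are those of [21], and $x$ is *stationary* for $f$ if $0\in\partial f(x)$. A vector $\bar y$ is a *multiplier* at $\bar x$ if $(0,\bar y)\in\partial\varphi(\bar x,0)$. The *basic constraint qualification* at $x\in\operatorname{dom}f$ is

$$
y\in N_{\operatorname{dom}g}(F(x)),\ \ \nabla F(x)^*y=0\ \implies\ y=0.\tag{1.3}
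$$

It yields $\partial f(x)=\nabla f_0(x)+\nabla F(x)^*\partial g(F(x))$, all of these subgradients being regular [21, 10.6]. The function $\varphi_r$ has the form (1.1) in the variables $(x,u)$, and for it (1.3) is automatic.

A function $f$ is *variationally strongly convex* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if it has a strongly convex local minorant that shares its subgradients, and the associated values, near $(\bar x,\bar v)$. When $\bar v$ is a regular subgradient, this is equivalent [19] to the existence of $s>0$ such that

$$
\begin{array}{l}f(x')\ge f(x)+v\cdot(x'-x)+\tfrac s2|x'-x|^2\\ \text{for } v\in\partial f(x) \text{ and } (x',x,v,f(x)) \text{ near } (\bar x,\bar x,\bar v,f(\bar x)).\end{array}\tag{1.4}
$$

The supremum of the real numbers $s$ satisfying (1.4) is the *modulus* $\operatorname{cnv}f(\bar x\,|\,\bar v)$; see [2]. *Strong variational sufficiency* holds for $(\bar x,\bar y)$ if $\varphi_r$ is variationally strongly convex at $(\bar x,0)$ for $(0,\bar y)$ for some $r>0$. In nonlinear and semidefinite programming, it is the strong second-order sufficient condition [20], [23].

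Our approach is suggested by a calculation for smooth $f$. Give a curve $\gamma$ the length $\int w(f(\gamma))|\dot\gamma|$, where $w$ is positive and increasing, and let $\Theta'=w^2$. In this Riemannian metric,

$$
\operatorname{grad}(\Theta\circ f)=\nabla f,\qquad \operatorname{Hess}(\Theta\circ f)=\nabla^2f+\frac{w'(f)}{w(f)}|\nabla f|^2I.\tag{1.5}
$$

The gradient flow is unchanged, while the Hessian gains a term that can repair negative curvature wherever the gradient is not small. What remains to be controlled is the curvature associated with small gradients, and that is exactly what (1.4) controls.

For (1.1), however, $f$ may have kinks, may be discontinuous on its domain, and may be finite only on a curved set without interior. There is then no Riemannian metric to compute with, and no smooth substitute need exist (Question 1 below). Nevertheless we obtain the following exact correspondences on any compact basin where (1.3) holds. Each presupposes, and is shown to require, that the minimizer $\bar x$ is the only stationary point in the basin. Values of $f$ are measured from $f(\bar x)$.

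| Further condition at $\bar x$ | Equivalent to geodesic strong convexity of $\Theta\circ f$ for |
|---|---|
| none | some weight $w$, allowed to vanish at $0$ |
| Polyak–Łojasiewicz inequality | some power weight $w(t)=t^c$ |
| variational strong convexity | some regular weight, in particular with $w(0)>0$ |

In the last case, the weight $w(t)=\exp(e^{ct}-1)$ with $c$ large also gives the basin nonpositive curvature. Applied to the augmented objective, this characterizes strong variational sufficiency for every $g$, with no constraint qualification.

Geodesic convexification of smooth problems has a long history, for which see Rapcsák [18], and its connection with contracting gradient flows is discussed by Wensing and Slotine [24]. Boumal, Criscitiello and Rebjock [3] recently proved that smooth Polyak–Łojasiewicz functions on contractible manifolds are geodesically convex for some complete metric; see also Sontag [22]. Their functions are smooth and free of inequality constraints. Convexity after a change of variables is the hypothesis of Fatkhullin, He and Hu [8]. In variational analysis, Phat and Rockafellar [15] deduce ordinary convexity from bounds on the modulus at all points and subgradients. Here a positive bound is needed at just one pair. Lytchak and Stadler [10], [11] use continuous convex functions as conformal factors to preserve or improve upper curvature bounds, whereas our $f$ is initially neither convex nor continuous. The proof of Theorem 1 adapts an idea of Otto and Westdickenberg [14] and Daneri and Savaré [6], namely to move a curve by a gradient flow for a time that varies along the curve.

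Section 2 gives the basic criterion for geodesic convexity. Section 3 has the main results, on variational sufficiency and curvature. Section 4 treats weaker optimality conditions.

## 2 Weighted lengths and geodesic convexity

**Definition** (basins)**.** *A basin for $\bar x\in\operatorname{dom}f$ is a compact set $S$ containing $\bar x$ such that $\bar x$ minimizes $f$ over $S$ and, for some $\alpha>f(\bar x)$, $S$ is a relatively open subset of $\{f\le\alpha\}$.*

Every strict local minimizer has arbitrarily small basins. If $\bar x$ is a global minimizer, every compact level set with $\alpha>f(\bar x)$ is a basin. *From now on, $S$ is a basin for $\bar x$, and (1.3) holds at every point of $S$.*

Choose a compact neighborhood $B$ of $S$ such that $B\cap\{f\le\alpha\}=S$ and (1.3) holds on $B\cap\operatorname{dom}f$. This is possible because (1.3) is an open condition. Replace $f$ by $f-f(\bar x)+\delta_B$ and shift $\alpha$ accordingly. Then $f\ge0=f(\bar x)$ and $S=\{f\le\alpha\}$. For some $a>\alpha$, the set $\{f\le a\}$ lies in the interior of $B$, so its subgradients have not changed. Put

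$$
G=\{(x,v)\mid f(x)\le a,\ v\in\partial f(x)\}.
$$

There is a constant $C$ such that $|y|\le C(1+|v|)$ whenever $f(x)\le a$, $y\in\partial g(F(x))$ and $v=\nabla f_0(x)+\nabla F(x)^*y$. Otherwise a limit of vectors $y/|y|$ would violate (1.3). Combining this bound with the subgradient inequality for $g$ and Taylor's formula for $f_0$ and $F$, we get $\rho>0$ such that

$$
f(x')\ge f(x)+v\cdot(x'-x)-\tfrac\rho2(1+|v|)|x'-x|^2\quad\text{for }(x,v)\in G,\ x'\in\mathbb R^n.\tag{2.1}
$$

This is the primal-lower-nice property of Poliquin [16]. Adding two such inequalities gives

$$
(v-v')\cdot(x-x')\ge-\rho(1+\max\{|v|,|v'|\})|x-x'|^2\quad\text{on }G.\tag{2.2}
$$

If $(x_k,v_k)\in G$ tends to $(x,0)$, then (2.1) and lower semicontinuity show that $f(x_k)\to f(x)$ and that $x$ is stationary. Hence, *when $\bar x$ is the only stationary point in $S$*, we can and will decrease $a$ so that

$$
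(x_k,v_k)\in G,\ \ v_k\to0\ \implies\ x_k\to\bar x\ \text{ and }\ f(x_k)\to0.\tag{2.3}
$$

Two devices will be used to construct curves. The first involves the Moreau envelope

$$
e_\mu(z)=\min_x\Big\{f(x)+\tfrac1{2\mu}|x-z|^2\Big\}.\tag{2.4}
$$

Fix $\lambda_0>0$ with $\rho(\lambda_0+\sqrt{2a\lambda_0})\le\frac18$.

**Lemma 1** (proximal mappings)**.** *If $0<\mu\le\lambda_0$ and $e_\mu(z)\le a$, the minimum in (2.4) is attained at a unique $x=P_\mu z$. With $v=(z-x)/\mu$, one has*

$$
(x,v)\in G,\qquad f(x)+\tfrac\mu2|v|^2=e_\mu(z)\le f(z),\qquad \mu\rho(1+|v|)\le\tfrac18.\tag{2.5}
$$

*For two such pairs $(z,\mu)$ and $(z',\mu')$,*

$$
|P_\mu z-P_{\mu'}z'|\le2|z-z'|+4\sqrt{2a}\,\big|\sqrt\mu-\sqrt{\mu'}\big|.\tag{2.6}
$$

**Proof.** Minimizers exist, and each satisfies (2.5), because $\mu|v|^2\le2a$. Suppose $\mu'\le\mu$, and write
$$z-z'=(x-x')+\mu'(v-v')+(\mu-\mu')v.$$
Take the inner product with $x-x'$. By (2.2) and (2.5), $\frac12|x-x'|\le|z-z'|+(\mu-\mu')\sqrt{2a/\mu}$. This gives both uniqueness and (2.6). □

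In particular, $P_\mu$ maps $S$ into itself and moves points by at most $\sqrt{2a\mu}$. The second device is projection onto the epigraph, with estimates that go back to Federer [9].

**Lemma 2** (nearly straight curves)**.** *There are $T_0,C>0$ with the following property. Points $p_0,p_1\in\operatorname{epi}f$ at heights at most $\alpha$, with $T=|p_1-p_0|\le T_0$, are joined by a Lipschitz curve $p:[0,1]\to\operatorname{epi}f$ with $\|\dot p-(p_1-p_0)\|_{L^2}\le CT^2$.*

**Proof.** Take $T_0<\min\{a-\alpha,\,1/(2\rho)\}$. Let $q=(1-\tau)p_0+\tau p_1$, and let $p=(x,b)$ be a nearest point of $\operatorname{epi}f$. Then $f(x)\le b<a$, and $q-p=(u,-\eta)$ is a proximal normal with $\eta\ge0$.

If $\eta>0$, then $b=f(x)$ and $u/\eta\in\partial f(x)$. If $\eta=0$, then $(u,0)$ is also normal at $(x,f(x))$, so $u$ is a horizon subgradient [21, 8.9]. It is thus a limit of vectors $\lambda_kv_k$ with $\lambda_k\searrow0$, $(x_k,v_k)\in G$ and $x_k\to x$. In both cases (2.1) yields

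$$
(q-p)\cdot(p'-p)\le\rho|q-p|\,|p'-p|^2\quad\text{for all }p'\in\operatorname{epi}f.\tag{2.7}
$$

Average (2.7) over $p'=p_0,p_1$ with weights $1-\tau,\tau$. This gives $|q-p|\le\rho(\tau(1-\tau)T^2+|q-p|^2)$, hence $|q-p|\le\rho T^2/2$.

Adding (2.7) for two points of the segment now shows that $p$ is unique and is Lipschitz in $\tau$ with constant $T/(1-\rho^2T^2)$. Therefore $\int|\dot p-(p_1-p_0)|^2=\int|\dot p|^2-T^2=O(T^4)$. □

**Definition** (convexity under a weight)**.** *A weight is a continuous nondecreasing function $w:[0,\infty)\to[0,\infty)$ that is positive and $\mathcal C^1$ on $(0,\infty)$. It is regular if $w(0)>0$ and $w$ is Lipschitz near $0$. Associated with it are*

$$
\Theta(t)=\int_0^tw(\sigma)^2\,d\sigma,\qquad d(x,x')=\inf_\gamma\int_0^1w(f(\gamma))|\dot\gamma|\,d\tau,\tag{2.8}
$$

*the infimum being over Lipschitz curves in $S$ from $x$ to $x'$. A geodesic of length $\ell$ is a map $\gamma:[0,1]\to S$ with $d(\gamma(\tau),\gamma(\tau'))=\ell|\tau-\tau'|$.*

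*The function $f$ is $s$-convex under $w$ on $S$ if $d$ is a metric on $S$, any two points are joined by a geodesic, and every geodesic satisfies*

$$
\Theta(f(\gamma(\tau)))\le(1-\tau)\Theta(f(\gamma(0)))+\tau\Theta(f(\gamma(1)))-\tfrac s2\tau(1-\tau)\ell^2.\tag{2.9}
$$

*It is strongly convex under $w$ if this holds for some $s>0$.*

Since $\Theta$ is strictly increasing, minimizing $\Theta\circ f$ over $S$ is the same problem as minimizing $f$ over $S$.

**Lemma 3** (properties of the metric)**.** *Let $w$ be a weight.*

(a) *If $\gamma$ is a geodesic of length $\ell$ and $w(f(\gamma(\tau)))>0$, then*
$$\limsup_{\tau'\to\tau}\frac{|\gamma(\tau')-\gamma(\tau)|}{|\tau'-\tau|}\le\frac{\ell}{w(f(\gamma(\tau)))}.$$
*Thus $\gamma$ is Lipschitz, with $w(f(\gamma))|\dot\gamma|\le\ell$ almost everywhere, on any interval where $w(f(\gamma))$ is bounded away from $0$.*

(b) *If $\bar x$ is the only stationary point in $S$, then $d$ is a metric that induces the Euclidean topology, and any two points are joined by a geodesic. If in addition $w$ is regular, $d$ is bi-Lipschitz equivalent to Euclidean distance on $S$.*

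**Proof.** If $0<\omega<w(f(x))$, lower semicontinuity gives $w\circ f>\omega$ on the part of $S$ in some $\varepsilon$-ball around $x$. Hence

$$
d(x,x')\ge\omega\min\{\varepsilon,|x'-x|\}\quad\text{for all }x'\in S,\tag{2.10}
$$

and (a) follows.

For (b), take $x,x'\in S$ with $t=|x'-x|$ small. Lemma 2, applied to $(x,\alpha)$ and $(x',\alpha)$, gives a curve $z$ from $x$ to $x'$ of length at most $2t$ with $f(z)\le\alpha+Ct^2$. By (2.3) there is $\delta>0$ such that $|v|\ge\delta$ for the pairs in $G$ above level $\alpha$. Set $\mu=2Ct^2/\delta^2$. Then $P_\mu z(\tau)\in S$, since otherwise (2.5) would give $f(P_\mu z(\tau))\le f(z(\tau))-\mu\delta^2/2\le\alpha$.

Join $x$ to $P_\mu x$ by the curve $\sigma\mapsto P_{\sigma^2}x$, and treat $x'$ likewise. By (2.6), the resulting curve from $x$ to $x'$ in $S$ has length $O(t)$.

The set $S$ is connected, because a nonempty open and closed part not containing $\bar x$ would contain a local minimizer of $f$. Compactness now yields $d(x,x')\le C'|x-x'|$ throughout $S$. Also $f>0$ on $S\setminus\{\bar x\}$, so (2.10) shows that $d$ separates points. Thus $(S,d)$ is a compact length space with the Euclidean topology, and it has geodesics [4, I.3.7]. Finally, $d(x,x')\ge w(0)|x-x'|$. □

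The next definition is the nonsmooth counterpart of a lower bound on the Hessian in (1.5).

**Definition** (adapted weights)**.** *For $s>0$, a weight $w$ is $s$-adapted if each $(x,v)\in G$ with $x\in S$ and $w(f(x))>0$ satisfies one of the following:*

(i) *$(v'-v)\cdot(x'-x)\ge s|x'-x|^2$ for all $(x',v')\in G$ near $(x,v)$;*

(ii) *$v\neq0$, and $w'\ge kw$ on the interval $\big(f(x),\,f(x)+\frac1{2k}\big)$, where*

$$
k=k(v)=4\,\frac{s+\rho(1+|v|)}{|v|^2}.\tag{2.11}
$$

**Theorem 1** (criterion for geodesic convexity)**.** *Suppose that $\bar x$ is the only stationary point in $S$ and that $w$ is $s$-adapted. Then $f$ is $s$-convex under $w$ on $S$. Moreover, for $0<\lambda\le\min\{\lambda_0,1/(8s)\}$, the Euclidean proximal mapping satisfies*

$$
d(P_\lambda x,P_\lambda x')\le\frac{d(x,x')}{1+\lambda s}\quad\text{for all }x,x'\in S.\tag{2.12}
$$

**Proof.** Let $z(\tau)\in S$ and $\mu(\tau)\in(0,\min\{\lambda_0,1/(8s)\}]$ be locally Lipschitz on an interval. Put $x=P_\mu z$ and $v=(z-x)/\mu$, which are locally Lipschitz by (2.6). Applying (2.1) at two nearby parameter values shows that $f\circ x$ is locally Lipschitz, with derivative $v\cdot\dot x$ almost everywhere. Write
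$$w_x=w(f(x)),\qquad w_z=w(f(z)),\qquad H=\Theta(f(x)),$$
so that $\dot H=w_x^2\,v\cdot\dot x$.

At almost every $\tau$ with $w_x>0$, there is $\eta\in[0,\frac14]$ such that

$$
\mu\,\dot v\cdot\dot x\ge(\mu s-\eta)|\dot x|^2,\qquad w_z\ge(1+2\eta)w_x.\tag{2.13}
$$

In case (i), take $\eta=0$. In case (ii), take $\eta=\mu(s+\rho(1+|v|))$, which is at most $\frac14$ by (2.5). The first inequality then comes from (2.2). For the second, (2.5) gives $f(z)-f(x)\ge\mu|v|^2/2=2\eta/k$. Since $2\eta/k\le1/(2k)$, condition (ii) gives $w_z\ge e^{2\eta}w_x$.

Now take the inner product of $\dot z=\dot x+\mu\dot v+\dot\mu v$ with $w_x^2\dot x$. By (2.13),

$$
(1+\mu s-\eta)\,w_x^2|\dot x|^2+\dot\mu\dot H\le\frac{w_z|\dot z|\;w_x|\dot x|}{1+2\eta}.\tag{2.14}
$$

This also holds, with $\eta=0$, where $w_x=0$.

If $\mu\equiv\lambda$, it gives $(1+\lambda s)w_x|\dot x|\le w_z|\dot z|$, because $(1+2\eta)(1+\lambda s-\eta)\ge1+\lambda s$. Integration proves (2.12).

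For variable $\mu$, note that $(1+2\eta)^{-2}\le1-2\eta$ on $[0,\frac14]$. The right side of (2.14) is therefore at most $\frac12w_z^2|\dot z|^2+(\frac12-\eta)w_x^2|\dot x|^2$, and so

$$
\big(\tfrac12+\mu s\big)w_x^2|\dot x|^2+\dot\mu\dot H\le\tfrac12w_z^2|\dot z|^2.\tag{2.15}
$$

Let $\gamma$ be a geodesic of length $\ell>0$ that avoids $\bar x$ on $(0,1)$. By Lemma 3 it is locally Lipschitz there. Fix $\tau_0\in(0,1)$ and, for small $\lambda$, apply (2.15) with

$$
z=\gamma,\qquad\mu=\lambda\chi,\qquad\chi(\tau)=\min\{(1-\tau_0)\tau,\ \tau_0(1-\tau)\}.
$$

The curve $x$ extends continuously to $[0,1]$ with the same endpoints as $\gamma$. Hence $\int_0^1w_x|\dot x|\ge\ell$.

We claim that $\liminf_{\tau\searrow0}f(x(\tau))\le f(\gamma(0))$. Since $f(x)\le f(\gamma)$, this is clear unless $f(\gamma(\tau))$ stays above a positive constant for small $\tau>0$. In that event $\gamma$ is Lipschitz near $0$ by Lemma 3(a), and
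$$f(x(\tau))\le f(\gamma(0))+\frac{|\gamma(\tau)-\gamma(0)|^2}{2\mu(\tau)}\to f(\gamma(0)).$$
The same reasoning applies at $\tau=1$.

Integrate (2.15) over intervals whose ends tend to $0$ and $1$ along sequences that realize these lower limits. The result is

$$
\tfrac12\int_0^1(1+2\lambda s\chi)w_x^2|\dot x|^2+\lambda\Big[H(\tau_0)-(1-\tau_0)\Theta(f(\gamma(0)))-\tau_0\Theta(f(\gamma(1)))\Big]\le\tfrac12\ell^2.
$$

By the Cauchy–Schwarz inequality, the integral is at least

$$
\ell^2\Big(\int_0^1(1+2\lambda s\chi)^{-1}\Big)^{-1}=\ell^2\big(1+\lambda s\tau_0(1-\tau_0)+O(\lambda^2)\big).
$$

Cancel $\frac12\ell^2$, divide by $\lambda$, and let $\lambda\searrow0$. Since $x(\tau_0)\to\gamma(\tau_0)$ and $f$ is lower semicontinuous, we obtain (2.9) at $\tau_0$.

Finally, suppose $\gamma(\tau_1)=\bar x$ for some $\tau_1\in(0,1)$. By what has been proved, $\Theta(f(\gamma(\tau)))-\frac s2\ell^2\tau^2$ is convex on $[0,\tau_1]$ and on $[\tau_1,1]$. Its left derivative at $\tau_1$ does not exceed its right derivative, because $\Theta\circ f\circ\gamma$ has its minimum there. It is therefore convex on $[0,1]$, which gives (2.9). □

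By Meyers' converse to the contraction principle [12], convergent iterations can often be made contractive by some change of metric. In (2.12) the metric is explicit, serves all small steps at once, and gives the same factor as for an $s$-convex function in Euclidean space.

The assumption about stationary points in Theorem 1 is indispensable.

**Lemma 4** (a necessary condition)**.** *If $f$ is $s$-convex under $w$ on $S$ with $s>0$, then $\bar x$ is the only stationary point in $S$, and*

$$
|v|^2\ge2s\,\frac{\Theta(f(x))}{w(f(x))^2}\quad\text{for }x\in S\setminus\{\bar x\},\ v\in\partial f(x).\tag{2.16}
$$

**Proof.** Let $\gamma$ be a geodesic from $x\ne\bar x$ to $\bar x$, of length $\ell>0$. Inequality (2.9) rules out $f(x)=0$. By (2.1) and Lemma 3(a),
$$\Theta(f(\gamma(\tau)))\ge\Theta(f(x))-\tau w(f(x))|v|\ell+o(\tau).$$
Comparison with (2.9) as $\tau\searrow0$ gives
$$w(f(x))|v|\ell\ge\Theta(f(x))+\tfrac s2\ell^2\ge\ell\sqrt{2s\Theta(f(x))}.\qquad□$$

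## 3 Variational sufficiency and nonpositive curvature

Regular weights change distances only by bounded factors. We now determine exactly when they can produce strong convexity, and with what modulus.

**Theorem 2** (geodesic characterization of variational strong convexity)**.** *Let $S$ be a basin for $\bar x$ on which (1.3) holds. Then $f$ is strongly convex on $S$ under some regular weight if and only if $\bar x$ is the only stationary point in $S$ and $f$ is variationally strongly convex at $\bar x$ for $0$. More precisely:*

(a) *If $\bar x$ is the only stationary point in $S$ and $0<s<\operatorname{cnv}f(\bar x\,|\,0)$, there is $c_0$ such that every regular weight with $w'\ge c_0w$ on $(0,\infty)$ is $s$-adapted. Both conclusions of Theorem 1 then hold.*

(b) *If $f$ is $s$-convex on $S$ under a regular weight, with $s>0$, then $\operatorname{cnv}f(\bar x\,|\,0)\ge s$.*

**Proof.** The equivalence follows from (a), (b) and Lemma 4.

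For (a), by (1.4) and (2.3) there is $\delta>0$ such that

$$
(v-v')\cdot(x-x')\ge s|x-x'|^2\quad\text{for pairs in }G\text{ with }|v|,|v'|<\delta.\tag{3.1}
$$

Thus (i) holds when $|v|<\delta$. When $|v|\ge\delta$, condition (ii) holds with

$$
c_0=8\,\frac{s+\rho(1+\delta)}{\delta^2}\ge2k(v).\tag{3.2}
$$

For (b), suppose that (1.4) fails for some $s'\in(0,s)$. Then there are sequences, whose indices we omit, with $v\in\partial f(x)$ and $(x',x,v,f(x))\to(\bar x,\bar x,0,0)$, such that

$$
f(x')<A(x')+\tfrac{s'}2t^2,\quad\text{where }A(z)=f(x)+v\cdot(z-x),\ \ \Delta=x'-x,\ \ t=|\Delta|>0.\tag{3.3}
$$

Eventually $x,x'\in S$. Let $\gamma$ be a geodesic from $x$ to $x'$, of length $\ell$. The main point is that it is nearly straight:

$$
\gamma(\tau)=x+\tau\Delta+O(t^2).\tag{3.4}
$$

To prove this, extend $w$ by $w(0)$ to negative arguments, and put
$$W=(w\circ A)^2,\qquad J(z)=\int_0^1W(z)|\dot z|^2 .$$
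The functions $W$ are uniformly Lipschitz near $\bar x$ and bounded below by $w(0)^2$. Consider a curve $z(\tau)=x+\tau\Delta+e(\tau)$ with $e(0)=e(1)=0$ and $E=\|\dot e\|_{L^2}=O(t)$. Using $|e|\le E$ and $\int\dot e=0$, we find

$$
J(z)=t^2\int_0^1W(x+\tau\Delta)\,d\tau+\int_0^1W(x+\tau\Delta)|\dot e|^2\,d\tau+O(t^2E).\tag{3.5}
$$

Apply Lemma 2 to $(x,f(x))$ and $(x',A(x')+\frac{s'}2t^2)$. It provides such a curve $z$ with $E=O(t^2)$ and $f(z)\le A(z)+O(t^2)$. That curve eventually lies in $S$, so $\ell^2\le J(z)+O(t^4)$. In particular, $\ell=O(t)$.

By Lemma 3(a), $\gamma$ is Lipschitz with constant $O(t)$. Then (2.1) gives $f(\gamma)\ge A(\gamma)-O(t^2)$, and Lemma 3(a) gives $J(\gamma)\le\ell^2+O(t^4)$. Thus $J(\gamma)\le J(z)+O(t^4)$. By (3.5), the number $E_\gamma$ associated with $\gamma$ satisfies $E_\gamma^2\le O(t^2E_\gamma+t^4)$. Hence $E_\gamma=O(t^2)$, which proves (3.4).

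Fix $\tau\in(0,1)$. Since $v\to0$, (2.1) and (3.4) give

$$
f(\gamma(\tau))\ge f(x)+\tau v\cdot\Delta-\tfrac\rho2\tau^2t^2+o(t^2).\tag{3.6}
$$

The increments over $f(x)$ on the right sides of (3.3) and (3.6) are $o(t)$. For any increment $b=o(t)$, we have $\Theta(f(x)+b)=\Theta(f(x))+w(f(x))^2b+o(t^2)$.

Substitute (3.3), (3.6) and $\ell\ge w(0)t$ into (2.9). The terms in $v\cdot\Delta$ cancel. After dividing by $w(0)^2t^2/2$ and passing to the limit, we get
$$-\rho\tau^2\le\tau s'-s\tau(1-\tau).$$
For small $\tau$ this contradicts $s'<s$. □

So the modulus of variational convexity, although defined infinitesimally, is the supremum of the moduli obtainable on the entire basin. The weight $e^{ct}$ with $c$ large already qualifies in (a). A steeper weight also controls the curvature.

A *Hadamard space*, or complete CAT(0) space, is a complete metric space in which any $x,x'$ have a point $m$ such that

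$$
d(p,m)^2\le\tfrac12d(p,x)^2+\tfrac12d(p,x')^2-\tfrac14d(x,x')^2\quad\text{for all }p.\tag{3.7}
$$

Geodesics in such a space are unique. We will use two classical facts [4, II.1A.6 and II.4.1]. A Riemannian manifold of nonpositive sectional curvature is locally CAT(0). A complete, simply connected length space that is locally CAT(0) is a Hadamard space.

**Theorem 3** (nonpositive curvature of the basin)**.** *Let $S$ be a basin for $\bar x$ on which (1.3) holds and which contains no other stationary point. Let $0<s<\operatorname{cnv}f(\bar x\,|\,0)$, and take*

$$
w(t)=\exp(e^{ct}-1)\tag{3.8}
$$

*with $c$ at least the constant $c_0$ in (3.2). Then $(S,d)$ is a Hadamard space, $d$ is bi-Lipschitz equivalent to Euclidean distance, and $\Theta\circ f$ is $s$-convex along all geodesics. Furthermore, $x\mapsto\Theta(f(x))-p\cdot x$ is convex along all geodesics for every sufficiently small $p\in\mathbb R^n$.*

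**Proof.** The assertions about bi-Lipschitz equivalence and $s$-convexity come from Lemma 3 and Theorem 2. For the rest, we approximate $S$ by Riemannian manifolds with convex boundary.

*Smooth approximation.* Let $\lambda\le\min\{\lambda_0,1/s\}$. On the open set $\{e_\lambda<a\}$, Lemma 1 makes $e_\lambda$ differentiable, with locally Lipschitz gradient $v=(z-P_\lambda z)/\lambda$ [21, 10.32]. Increments of $z$, $x=P_\lambda z$ and $v$ satisfy $\Delta z=\Delta x+\lambda\Delta v$.

Where $|v|<\delta$, (3.1) gives
$$\Delta v\cdot\Delta z\ge s|\Delta x|^2+\lambda|\Delta v|^2\ge\frac s{1+\lambda s}|\Delta z|^2.$$
In general, (2.2) and (2.6) give $\nabla^2e_\lambda\succeq-4\rho(1+|v|)I$ almost everywhere. By (3.2), therefore,

$$
\nabla^2e_\lambda+\tfrac c2|\nabla e_\lambda|^2I\succeq\tfrac s2I\quad\text{almost everywhere on }\{e_\lambda<a\}.\tag{3.9}
$$

Fix $\alpha<\beta<a'<a$, and take sequences $\lambda_j\searrow0$ and $\varepsilon_j\searrow0$ with $\varepsilon_j<\min\{\beta-\alpha,a'-\beta\}$. The gradient in (3.9) is continuous and the Hessian enters linearly. A fine enough mollification thus yields a smooth function $h=h_j\ge0$ such that

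$$
|h-e_{\lambda_j}|<\varepsilon_j,\qquad\nabla^2h+\tfrac c2|\nabla h|^2I\succeq\tfrac s4I\qquad\text{on the compact set }\{e_{\lambda_j}\le a'\}.\tag{3.10}
$$

All critical points of $h$ in that set are nondegenerate minima. Adding a small positive constant to $h$, we may suppose that $\beta$ is a regular value. Then $\{z\mid e_{\lambda_j}(z)<a',\ h(z)\le\beta\}$ is a compact manifold with boundary that contains $S$. Let $D_j$ be its component containing the connected set $S$. By Morse theory [13], $D_j$ is contractible.

*Curvature of the approximations.* Write $\theta(t)=e^{ct}-1$, so that $\theta'\ge c$ and $\theta''=c\theta'$ for $t\ge0$. Give $\{e_{\lambda_j}<a'\}$ the metric $e^{2\sigma}|dz|^2$ with $\sigma=\theta(h)$. The standard formulas for the Hessian of a function $u$, and for the sectional curvature $K$ of the plane with Euclidean orthonormal basis $\xi_1,\xi_2$, are

$$
\begin{aligned}
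\operatorname{Hess}u(\xi,\xi)&=\xi\cdot\nabla^2u\,\xi-2(\nabla\sigma\cdot\xi)(\nabla u\cdot\xi)+(\nabla\sigma\cdot\nabla u)|\xi|^2,\\
-e^{2\sigma}K&=\sum_{i=1}^2\big[\xi_i\cdot\nabla^2\sigma\,\xi_i-(\nabla\sigma\cdot\xi_i)^2\big]+|\nabla\sigma|^2.
\end{aligned}\tag{3.11}
$$

Put $\pi=\sum_i(\nabla h\cdot\xi_i)^2\le|\nabla h|^2$. Then (3.10) gives

$$
\begin{aligned}-e^{2\sigma}K&=\theta'\sum_i\xi_i\cdot\nabla^2h\,\xi_i+\theta''\pi+\theta'^2(|\nabla h|^2-\pi)\\&\ge\theta'\Big(\sum_i\xi_i\cdot\nabla^2h\,\xi_i+c|\nabla h|^2\Big)>0.\end{aligned}
$$

Likewise, since $w\ge1$,

$$
\operatorname{Hess}(\Theta\circ h)(\xi,\xi)=w(h)^2\big[\xi\cdot\nabla^2h\,\xi+\theta'|\nabla h|^2|\xi|^2\big]\ge\Big(\tfrac s4+\tfrac{\theta'}2|\nabla h|^2\Big)|\xi|^2.\tag{3.12}
$$

As a component of a level set of a geodesically convex function, $D_j$ is locally convex. Its length metric $d_j$ is therefore locally CAT(0), and its geodesics are Riemannian geodesics. Since $D_j$ is compact and contractible, it is a Hadamard space.

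By (3.11), the Hessian of $z\mapsto p\cdot z$ on a Euclidean unit vector is bounded in absolute value by
$$3\theta'|\nabla h||p|\le\tfrac{\theta'}2|\nabla h|^2+\tfrac92\theta'|p|^2.$$
On $D_j$ we have $\theta'\le ce^{ca}$. By (3.12), then,

$$
z\mapsto\Theta(h_j(z))-p\cdot z\ \text{ is geodesically convex on }D_j\ \text{ when }|p|^2\le\frac{s\,e^{-ca}}{18c}.\tag{3.13}
$$

*Passage to the limit.* On $S$ we have $h_j\le f+\varepsilon_j$. Hence $\limsup d_j(x,x')\le d(x,x')$ for $x,x'\in S$.

Conversely, suppose that $x_j,x_j'\in D_j$ tend to $x,x'$, with $h_j\le\alpha+\varepsilon_j$ at these points. By convexity, the same bound holds along the geodesic $\gamma_j$ joining them. Its Euclidean speed is at most $d_j(x_j,x_j')$. Along a subsequence realizing a finite lower limit of these distances, $\gamma_j$ converges uniformly to a Lipschitz curve $\gamma$.

For fixed $\lambda$ and large $j$, we have $e_\lambda\le e_{\lambda_j}\le h_j+\varepsilon_j$ on $D_j$. Since $e_\lambda$ is continuous, it follows that
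$$e_\lambda(\gamma)\le\alpha,\qquad\int w(e_\lambda(\gamma))|\dot\gamma|\le\liminf d_j(x_j,x_j').$$
As $\lambda\searrow0$, $e_\lambda$ increases to $f$. Thus $\gamma$ lies in $S$, and

$$
d(x,x')\le\liminf d_j(x_j,x_j').\tag{3.14}
$$

In particular, $d_j\to d$ on $S\times S$.

Now fix $x,x'\in S$ and pass to a subsequence along which their geodesics $\gamma_j$ in $D_j$ converge to a curve $\gamma$. Applied to subintervals, (3.14) shows that $\gamma$ is a geodesic in $S$. Inequality (3.7) holds in $D_j$ with $m=\gamma_j(\frac12)$. By (3.14), it holds in $S$ with $m=\gamma(\frac12)$. So the compact space $(S,d)$ is a Hadamard space, and $\gamma$ is its only geodesic from $x$ to $x'$.

Finally, the bounds above give $\liminf h_j(\gamma_j(\tau))\ge f(\gamma(\tau))$, while $h_j\le f+\varepsilon_j$ at the endpoints. The convexity inequality in (3.13) therefore passes to the limit. □

We now return to variational sufficiency. For a multiplier $\bar y$ at $\bar x$, with the functions in (1.2) as originally given, put

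$$
\psi_r(x,u)=\varphi_r(x,u)-\bar y\cdot u-\varphi(\bar x,0).\tag{3.15}
$$

**Theorem 4** (geometric characterization of strong variational sufficiency)**.** *Let $\bar y$ be a multiplier at $\bar x$ in problem (1.1). No constraint qualification is assumed, and no basin for $f$ is required. The following are equivalent.*

(a) *Strong variational sufficiency holds for $(\bar x,\bar y)$.*

(b) *For some $r>0$, the function $\psi_r$ is strongly convex under a regular weight on some basin for $(\bar x,0)$.*

(c) *For some $r>0$, the point $(\bar x,0)$ has a basin for $\psi_r$ containing no other stationary point. On every such basin $S$, the weight (3.8) with $c$ large enough makes $S$ a Hadamard space, bi-Lipschitz equivalent to its Euclidean form, on which $\Theta\circ\psi_r$ is strongly convex.*

*In the situation of* (c)*, there is a neighborhood $\mathcal Y$ of $\bar y$ such that*

$$
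\mathcal L(x,u;y)=\Theta(\psi_r(x,u))-(y-\bar y)\cdot u\tag{3.16}
$$

*is geodesically convex in $(x,u)$ on all of $S$ for each $y\in\mathcal Y$. It is affine in $y$, and it has a saddle point on $S\times\mathcal Y$ at $(\bar x,0;\bar y)$.*

**Proof.** The function $\psi_r$ has the form (1.1), and its inner mapping $(x,u)\mapsto F(x)+u$ has surjective Jacobian. Thus it satisfies (1.3) everywhere on its domain. Condition (a) says that $\psi_r$ is variationally strongly convex at $(\bar x,0)$ for the subgradient $0$, for some $r$.

Under (a), inequality (1.4) makes $(\bar x,0)$ a strict local minimizer and the only stationary point in any sufficiently small basin. Theorem 3 then gives (c), as well as the convexity of (3.16). Clearly (c) implies (b), and (b) implies (a) by Theorem 2. The saddle point property is $\mathcal L(\bar x,0;y)=0\le\mathcal L(x,u;\bar y)$. □

In [20, Theorem 1], the augmented Lagrangian is convex-concave on some small neighborhood of $(\bar x,\bar y)$. For the Lagrangian (3.16), the primal domain is limited only by compactness and by the other stationary points of $\psi_r$. Lemma 4 shows that no weight can give strong convexity beyond those points.

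Under the constraint qualification, the extra variable $u$ can be dropped.

**Corollary** (convexity on the feasible set)**.** *Let $S$ be a basin for $\bar x$ in (1.1) on which (1.3) holds and which contains no other stationary point. Suppose that $\bar x$ is a tilt-stable minimizer, as it is when strong variational sufficiency holds for every multiplier at $\bar x$. Then $\operatorname{cnv}f(\bar x\,|\,0)>0$, and Theorem 3 applies to $f$.*

*For each positive $s$ below that modulus, there is $C$ such that the proximal point iterations, with minimization over the neighborhood $B$, satisfy*

$$
|P_\lambda^kx-P_\lambda^kx'|\le C(1+\lambda s)^{-k}|x-x'|\tag{3.17}
$$

*for all $x,x'\in S$, all $k\ge0$ and all $0<\lambda\le\min\{\lambda_0,1/(8s)\}$.*

**Proof.** For functions of this class, tilt stability is equivalent to variational strong convexity at $\bar x$ for $0$ [17]. The implication from variational sufficiency is in [2], and we recall its short proof. As $(x,v)\to(\bar x,0)$ in $G$, the associated vectors $y$ stay bounded and approach the compact set of multipliers at $\bar x$. Cover that set by finitely many of the neighborhoods on which (1.4) holds for some $\varphi_r$. Setting $u=u'=0$ gives (1.4) for $f$.

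Estimate (3.17) follows from Theorem 2(a), (2.12) and Lemma 3(b). □

Convex analysis in Hadamard spaces, as presented in [1], is thereby available on the feasible basin. For instance, any probability distribution on $S$ has a unique barycenter. That point is feasible and satisfies Jensen's inequality for $\Theta\circ f$.

## 4 Weights that vanish at the optimal value

Second-order conditions that only ensure quadratic growth are weaker than strong variational sufficiency [20, Question 2]. They too correspond to convexity, once the metric is allowed to degenerate at the solution.

**Theorem 5** (geodesic convexity under weaker conditions)**.** *Let $S$ be a basin for $\bar x$ on which (1.3) holds, with $f(\bar x)=0$.*

(a) *$f$ is strongly convex on $S$ under some weight if and only if $\bar x$ is the only stationary point in $S$.*

(b) *$f$ is strongly convex on $S$ under a weight $w(t)=t^c$, $c>0$, if and only if $\bar x$ is the only stationary point in $S$ and, for some $\kappa>0$,*

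$$
|v|^2\ge\kappa f(x)\quad\text{for all }v\in\partial f(x)\text{ and }x\in S\text{ near }\bar x.\tag{4.1}
$$

*When these conditions hold, the weight can be chosen so that the contraction estimate (2.12) holds as well.*

**Proof.** Necessity comes from Lemma 4, since $\Theta(t)/w(t)^2=t/(2c+1)$ for a power weight. For sufficiency, fix $s>0$. We construct an $s$-adapted weight with $w(0)=0$ and apply Theorem 1.

For (a), let $M(t)$ be the supremum of $k(v)$ over the pairs in $G$ with $t\le f(x)\le\alpha$, or $0$ if there are none. By (2.3), $M$ is finite and nonincreasing on $(0,\infty)$. Choose a continuous function $b$ on $(0,\infty)$ with $b(t)\ge\max\{M(t/2),1/t\}$, and put
$$w(t)=\exp\int_\alpha^tb,\qquad w(0)=0 .$$
Suppose $0<f(x)\le\alpha$ and $f(x)<t<f(x)+1/(2k)$, with $k=k(v)$. Either $f(x)\ge t/2$, in which case $k\le M(t/2)$, or else $k<1/t$. Thus $w'(t)/w(t)=b(t)\ge k$, which is condition (ii).

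For (b), by (2.3) we can decrease $\kappa$ so that (4.1) holds on all of $S$. Then, for $f(x)>0$,

$$
k(v)f(x)\le\frac{4(s+\rho)}\kappa+4\rho\sqrt{\frac\alpha\kappa}.
$$

Since $w'/w=c/t$, condition (ii) holds as soon as $c$ exceeds the right side by $\frac12$. □

Inequality (4.1) is the Polyak–Łojasiewicz inequality. Suppose that $f$ has quadratic growth at $\bar x$ and is either twice epi-differentiable at $\bar x$ for $0$, or semialgebraic. By [5] and [7], respectively, there is then $\kappa'>0$ with $|v|\ge\kappa'|x-\bar x|$ for $v\in\partial f(x)$ and $x$ near $\bar x$. Thus $\bar x$ is an isolated stationary point, and (2.1) with $x'=\bar x$ gives (4.1). For these functions, any second-order condition that implies quadratic growth makes a power of $f$ geodesically strongly convex on every basin covered by Theorem 5 that has no other stationary point.

**Question 1.** *Could the metric in Theorem 3 always be replaced by a smooth Riemannian metric, or by a smooth change of variables?* **Answer.** *No, not even locally.*

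**Detail.** Take $f(x)=|x_1|+|x_2|-x_1^2-x_2^2$ on $\mathbb R^2$. Near the origin, small subgradients occur only at the origin itself, where $f$ has a sharp minimum. Hence (1.4) holds, and Theorem 3 applies to small basins.

Suppose a smooth metric, with Christoffel symbols $\Gamma$, made $\Theta\circ f$ geodesically convex near $0$ for some smooth $\Theta$ with $\Theta'>0$. In the open quadrants we would then have
$$\xi\cdot\nabla^2f(x)\xi-\nabla f(x)\cdot\Gamma_x(\xi,\xi)\ge0\quad\text{for }\xi\perp\nabla f(x).$$
Let $x\to0$ along the diagonal, with $\xi=(1,-1)$. The positive quadrant gives $-4-(1,1)\cdot\Gamma_0(\xi,\xi)\ge0$. The negative quadrant gives $-4+(1,1)\cdot\Gamma_0(\xi,\xi)\ge0$. These are incompatible. A smooth change of variables is the special case of a flat metric. □

**Question 2.** *Are vanishing weights really needed under the ordinary second-order sufficient condition?* **Answer.** *Yes, already in quadratic programming.*

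**Detail.** Let $f(x)=x_1^2+4x_1x_2+x_2^2+\delta_{\mathbb R^2_+}(x)$ and $S=\{f\le1\}$. Then $f(x)\ge|x|^2$, and $v\cdot x=2f(x)$ for all $v\in\partial f(x)$. So the origin is the only stationary point, and (4.1) holds with $\kappa=4$. By Theorem 5, a power weight gives strong convexity on $S$.

On the other hand, interior points of the quadrant near the origin have small gradients and an indefinite Hessian. Hence $\operatorname{cnv}f(0\,|\,0)<0$. By Theorem 2, no regular weight gives strong convexity on any basin. □

**Concluding remark.** The metrics constructed here depend on the objective, and no claim is made that their geodesics can be computed efficiently. Estimates such as (3.17) need no such computation, because they concern the ordinary Euclidean iteration. Two matters remain open. Nonpositive curvature has been established only in the setting of Theorem 3, not for the vanishing weights of Theorem 5. Also, the version of variational sufficiency without strong convexity has not been characterized in these terms.
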